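# Decoding Compressed Measurements in a Single Pass with Less Memory than the Output

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A method is described for reconstructing a signal when the decoder reads each measurement once and cannot store the $k$ coefficients it must report. Each coefficient is written once to a write-only tape, in an order the decoder chooses.

For every integer $1\le L\le\log n$, the probabilistic method gives a 0/1 matrix with $k(\log n)^{O(L)}$ rows from which a deterministic decoder with $k^{1/L}(\log n)^{O(1)}$ words of memory recovers every $k$-sparse vector in $\mathbb R^n$. With a further factor $(\log n)^{O(L)}\delta^{-O(1)}$ in both resources, it approximates every vector within $1+\delta$ times its best $k$-term error in $\ell_1$.

Two lower bounds limit the resilience of deterministic decoders of this kind, with $m$ measurements and $S$ bits of memory. Tolerating adversarial corruption of a fraction $\rho\ge1/m$ of the measurements requires $S\ge\rho k/2$. For $n\ge k^2$, the usual $\ell_2$ noise guarantee of a restricted isometry requires $mS=\Omega(k^2)$.

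## BACKGROUND

Sparse approximation represents a signal by a few vectors from a dictionary. Compressed sensing finds such a representation from a few linear measurements. Schemes are usually compared by their number of measurements, their error and their decoding time.

Cormode and Muthukrishnan [1] point out a further property of their scheme: its decoder passes over the measurements only once. A single pass is most useful when the measurements need not be kept. Their decoder, however, retains its candidate coefficients. Its uniform versions, in which one matrix serves all signals of a class, also take at least $k^2$ measurements.

This raises a question. Can one matrix with nearly $k$ rows be decoded in a single pass, for every signal, with far less than $k$ memory?

If the matrix need only work for each sparse signal with high probability, the answer is easy: hash the coordinates into small buckets and decode one bucket at a time. Against a fixed matrix, a signal can overload every bucket that contains a chosen coefficient. The usual remedy is to subtract the coefficients already found and return to the measurements. A small single-pass decoder has kept neither.

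## SUMMARY

The question has a positive answer. Polylogarithmic memory suffices for exact recovery from $k^{1+\eta}(\log n)^{O(1)}$ measurements, for any fixed $\eta>0$. Memory $k^\eta(\log n)^{O(1)}$ suffices with $k(\log n)^{O(1/\eta)}$ measurements.

The method splits the coordinates into a few large buckets, in several different ways. Load tests identify buckets that can safely be decoded by recursion. Only a few coordinates lie in no safe bucket. They are recovered last, from a small stored sketch from which all other coefficients are subtracted as they are reported.

## DESCRIPTION OF THE DRAWING

FIG. 1 shows the order of the rows of the transform matrix $T_\ell$ and the use made of each part.

```
[ load tests ]   [ estimation block ]   [ T_(l-1) applied to each bucket in turn ]
  flag half of     store as v             decode the unflagged buckets and subtract
  the buckets                             from v; then recover the rest from v

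                                FIG. 1
```

## DETAILED DESCRIPTION

**Signals.** A signal $A\in\mathbb R^n$ has coefficients $\theta=\Psi A$ in an orthonormal dictionary $\Psi$. It is measured by $\Psi'=T\Psi$, where $T$ has $m$ rows. The *readings* are the entries of $T\theta+e$, where $e$ is measurement noise.

Write $x_1^*\ge x_2^*\ge\cdots$ for the sorted absolute values of a vector $x$, continued by zeros, and put $\sigma_k(x)=\sum_{j>k}x_j^*$. Three cases are considered, as in [1]:

- In the *$k$-support* case, $\sigma_k(\theta)=0$.
- In the *$p$-compressible* case, $\theta_j^*\le j^{-1/p}$ for a fixed $0<p<1$.
- In the *general* case, $\theta$ is arbitrary.

Logarithms are binary, and $n\ge4$.

**Decoders.** A *single-pass decoder* is deterministic and receives the readings once, in order. It writes pairs $(i,\hat\theta_i)$ to a write-only tape, in any order, each index at most once. Unwritten coefficients are zero.

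Its memory includes whatever description of $T$ it uses. A word holds $O(\log n)$ bits or one real number. The decoder of Theorem 1 only adds, subtracts and compares real numbers. When $\theta$ and $e$ have integer entries of size $n^{O(1)}$, all its words have $O(\log n)$ bits.

For the lower bounds, a decoder with $S\ge1$ bits may be any machine with $2^S$ states between readings. Its transitions may depend arbitrarily on $T$, the position and the exact reading.

**Results.** For a 0/1 matrix $T$, let $\|T\|_1$ be the largest number of ones in a column.

**Theorem 1.** *Let $1\le k\le n$ and $1\le L\le\log n$ be integers, and let $0<\delta\le1$. In each case below there exist a 0/1 matrix $T$ and a single-pass decoder with $S$ words and running time $mS^{O(1)}$. The error bound holds for all $\theta$ and $e$ simultaneously.*

*(a) $m\le k(\log n)^{O(L)}$, $S\le k^{1/L}(\log n)^{O(1)}$, and*
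$$\|\hat\theta-\theta\|_1\le(\log n)^{O(L)}\left(\sigma_k(\theta)+\frac{\|e\|_1}{\|T\|_1}\right).$$

*(b) $m\le k\delta^{-4}(\log n)^{O(L)}$, $S\le k^{1/L}\delta^{-3}(\log n)^{O(L)}$, and*
$$\|\hat\theta-\theta\|_1\le(1+\delta)\sigma_k(\theta)+(\log n)^{O(L)}\frac{\|e\|_1}{\|T\|_1}.$$

*For $e=0$, the bounds in (b) can also be met with at most $k$ terms written.*

Part (a) recovers $k$-support signals exactly from noiseless readings. For $k\ge2$ and fixed $0<\eta<1$, it gives the following trade-offs.

| $L$, rounded up | Measurements | Memory in words |
|---|---|---|
| $1/\eta$ | $k(\log n)^{O(1/\eta)}$ | $k^\eta(\log n)^{O(1)}$ |
| $\Theta(\eta\log k/\log\log n)$ | $k^{1+\eta}(\log n)^{O(1)}$ | $(\log n)^{O(1/\eta)}$ |
| $\sqrt{\log k/\log\log n}$ | $k\,2^{O(\sqrt{\log k\log\log n})}(\log n)^{O(1)}$ | $2^{O(\sqrt{\log k\log\log n})}(\log n)^{O(1)}$ |

The last row also holds for part (b) with constant $\delta$.

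**Theorem 2.** *Let $T$ be any real matrix and let $1/m\le\rho\le1$. Suppose a single-pass decoder with $S$ bits recovers every $k$-sparse $\theta\in\{0,\pm1\}^n$ whenever at most $\rho m$ readings are altered. Then $S\ge\rho k/2$.*

*Conversely, let $0<\rho\le1/6$ and let $L$ be as in Theorem 1. Some integer matrix with $k(\log n)^{O(L)}$ rows allows such recovery with*
$$\rho k(\log n)^{O(L)}+k^{1/L}(\log n)^{O(1)}$$
*bits, for all $k$-sparse integer vectors with entries of size $n^{O(1)}$.*

**Theorem 3.** *Let $C\ge1$, $k\ge17C^2$ and $n\ge k^2$. Let $\|Tu\|_2\le\|u\|_2$ for all $k$-sparse $u$. Suppose a single-pass decoder with $S$ bits achieves $\|\hat\theta-\theta\|_2\le C\|e\|_2$ for all $k$-sparse $\theta\in\{0,\pm1\}^n$ and all $e$. Then*
$$mS\ge\frac{k^2}{600\,C^4}.$$

Thus, for $n=k^2$, noise amplification $k^{o(1)}$ is compatible with $mS=k^{1+o(1)}$ in $\ell_1$, but forces $mS\ge k^{2-o(1)}$ in $\ell_2$.

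**Earlier work.** The uniform schemes of [1] use $O(k^2\log n\log(n/k))$ measurements in the $k$-support case and $O(k^{(3-p)/(1-p)}\log^2n)$ in the $p$-compressible case. Other uniform schemes attain or approach $O(k\log(n/k))$ measurements [2–6]. That is fewer than in Theorem 1, but their decoders keep the sketch or a current approximation, which takes $\Omega(k)$ words. To my knowledge, Theorem 1 is the first uniform scheme with nearly linearly many measurements and single-pass memory polynomially smaller than $k$. Memory bounds for sparse regression, such as [7], concern random examples rather than a designed matrix.

The closest results come from coding theory. Gronemeier [8] proves a quadratic time–space lower bound for deterministic nonadaptive decoders of good codes. Cook and Moshkovitz [9] avoid it through adaptive access to the received word. Gupta, Guruswami and Singhal [10] show that nearly quadratic length is necessary and sufficient to decode a corrupted stream, in order and in small space. The proofs of Theorems 2 and 3 overwrite a block of the stream, as those lower bounds do.

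Several components are borrowed. The expander estimates are variants of those in [3]. Indyk [11] uses pseudorandom hashing to limit the coordinates lost to overloaded buckets. Search by prefixes appears in [12], among other places, and estimation by peeling and medians in [13]. The contribution here is the recursion that combines these with load tests readable in small memory.

### Defining the transform matrix

Pad with zero coordinates so that $n=2^\nu$. Let $1/\varepsilon\ge16$ be a power of two and put $D=4\nu/\varepsilon$.

For a set $X$ of columns of a 0/1 matrix, let $\Gamma(X)$ be the rows that meet $X$. An *$s$-expander* has $n$ columns with $D$ ones each, and satisfies $|\Gamma(X)|\ge(1-\varepsilon)D|X|$ whenever $|X|\le s$.

**Lemma 1.** *For every power of two $s$ there is an $s$-expander with $8Ds/\varepsilon$ rows. If $s/\varepsilon\le n^{O(1)}$, it can be described by $O(Ds)$ words.*

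*Proof.* Draw $D$ independent hash functions into $8s/\varepsilon$ values. Make each $s$-wise independent, using a random polynomial of degree less than $s$ over a binary field. Use one row per function and value.

Expose the $D|X|$ values on a set $X$ of size at most $s$ one at a time. Each repeats an earlier row with conditional probability at most $\varepsilon/8$. So $X$ fails to expand with probability at most
$$\binom{D|X|}{\varepsilon D|X|}(\varepsilon/8)^{\varepsilon D|X|}\le(3/8)^{4\nu|X|}\le n^{-4|X|}.$$
The sum over nonempty $X$ is at most $2n^{-3}$. ∎

**Lemma 2.** *Let $E$ be an $s$-expander with $s$ even.*

*(i) If $|J|\le s$, at least $(1-2\varepsilon)D|J|$ rows meet $J$ exactly once.*

*(ii) If $Y$ is a set of at most $\varepsilon Ds$ rows, then $\|(Ez)_Y\|_1\le|Y|\,\|z\|_\infty+2\varepsilon D\|z\|_1$ for all $z$.*

*(iii) If $|J|\le s/2$ and $z$ vanishes on $J$, then $\|(Ez)_{\Gamma(J)}\|_1\le\varepsilon D(|J|\,\|z\|_\infty+2\|z\|_1)$.*

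*Proof.* Within a set $X$ of at most $s$ columns, at most $\varepsilon D|X|$ ones are not the first in their row, under any ordering of the columns. This gives (i).

It also shows that such a set has at most $|Y|+\varepsilon D|X|$ ones in the rows $Y$. An arbitrary set $X$ splits into at most $1+|X|/s$ such sets. It therefore has at most $|Y|+2\varepsilon D|X|$ ones in $Y$. Apply this to $X=\{i:|z_i|>t\}$ and integrate over $0\le t\le\|z\|_\infty$ to obtain (ii).

For (iii), put the columns of $J$ first. A disjoint set $X$ of size at most $s/2$ then has at most $\varepsilon D(|J|+|X|)$ ones in $\Gamma(J)$. By splitting, any disjoint $X$ has at most $\varepsilon D(|J|+2|X|)$. Integrate as before. ∎

*Macroseparation.* Let $\beta\ge2$ be a power of two, and put
$$B=32\beta,\qquad q=\log B,\qquad d=3\nu^2.$$
From now on assume $\varepsilon\le1/(8q)$.

A *table* is a function $h_t:[n]\to\{0,1\}^q$, and its $B$ fibres are its *buckets*. The decoder will flag half the buckets of each table. A coordinate is *stranded* if its bucket is flagged in every table.

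**Lemma 3.** *There are $d$ tables such that every choice of $B/2$ flagged buckets per table strands fewer than $2B$ coordinates. If $B\le n^{O(1)}$, the tables are described by $O(B\nu)$ words, and the stranded coordinates can be listed in time $(B\nu)^{O(1)}$ with $O(B)$ further words.*

*Proof.* Draw $3\nu$ independent functions $\varphi_r:\{0,\dots,n-1\}\to\{0,1\}^q$, each $2B$-wise independent. Consider the event that there are $2B$ arguments, and sets $F_r$ of size $B/2$, such that every $\varphi_r$ maps all these arguments into $F_r$. Its probability is at most
$$n^{2B}\,2^{3\nu B}\,2^{-6\nu B}=n^{-B}.$$
Fix functions for which it does not occur.

For $1\le j\le\nu$, let table $(r,j)$ apply $\varphi_r$ to the integer formed by the first $j$ bits of a coordinate. For each $j$, fewer than $2B$ prefixes of length $j$ are flagged in all the tables $(r,j)$. A coordinate is stranded exactly when all its prefixes have this property. Extend the surviving prefixes one bit at a time. ∎

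*The recursion.* The matrix $T_\ell$ is designed for vectors with fewer than $\kappa=\beta^\ell$ large coordinates. The matrix $T_0$ has no rows. For $\ell\ge1$, the vector $T_\ell x$ consists of three parts, in this order.

1. **Load tests.** For each table $t$ and each binary string $u$ of length $1\le j\le q$, form the *group* of coordinates whose hash value begins with $u$. Its *capacity* is $a_j=32\kappa/2^j$. Apply an $(a_j/\varepsilon)$-expander to the restriction of $x$ to this group.
2. **Estimation block.** Apply a $4B$-expander $Q$ to $x$.
3. **Buckets.** For each table $t$ and bucket $b$, apply $T_{\ell-1}$ to $x^{t,b}$, the restriction of $x$ to that bucket.

Restriction means setting the other coordinates to zero, so every $T_\ell$ is a 0/1 matrix with $n$ columns. The groups at depth $q$ are the buckets, and their capacity is $\kappa/\beta$. All levels use the same tables and the same $Q$.

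### The decoding procedure

The decoder uses the quantile summary of Greenwald and Khanna [14]. This deterministic comparison-based algorithm reads $M$ items once and stores $O(\gamma^{-1}\log(2+\gamma M))$ of them. It returns an item whose rank is within $\gamma M$ of any requested rank.

A test of capacity $a$ has $8Da/\varepsilon^2$ readings. With $\gamma=\varepsilon^2/128$, the summary finds an absolute reading whose rank from the top is between $Da/8$ and $Da/4$. Call it the *score* of the group. At most $Da/4$ absolute readings exceed the score, and at least $Da/8$ are as large as it. The decoder does not need to know the test matrices.

Procedure $\mathrm{Dec}_0$ reports nothing. For $\ell\ge1$, procedure $\mathrm{Dec}_\ell$ is as follows.

1. Score the groups. Give each bucket a *rating*, the largest score among the $q$ groups containing it. Flag the $B/2$ highest-rated buckets of each table, and list the stranded set $J$. For $i\notin J$, its *owner* is its bucket in the first table where that bucket is unflagged.
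2. Store the readings of the estimation block as $v$.
3. Skip the readings of flagged buckets, and run $\mathrm{Dec}_{\ell-1}$ on each unflagged bucket. When this call reports $(i,\alpha)$, discard the pair unless the bucket owns $i$. If it does, report the pair and subtract $\alpha$ times column $i$ of $Q$ from $v$.
4. Put $J'=J$. While $J'$ is nonempty, choose $i\in J'$ whose set $U_i$ of rows of $Q$ meeting $J'$ only in $i$ has size at least $(1-2\varepsilon)D$. Let $\alpha_i$ be a median entry of $v$ on $U_i$, and report $(i,\alpha_i)$ if $\alpha_i\ne0$. Subtract $\alpha_i$ times column $i$ from $v$, and remove $i$ from $J'$.

Lemma 2(i) makes step 4 possible. Ownership is computed from the flags alone, and by induction no index is reported twice. The reports of the outermost call are written to the tape.

### Accuracy of the reconstruction

Fix $\lambda\ge0$, a threshold used only in the analysis. Define
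$$N(x)=\sum_i\min(|x_i|,\lambda),\qquad V_a(x)=\sum_{j\ge a}(x_j^*-\lambda)_+ .$$
The *overflow* $V_a(x)$ is the least mass above $\lambda$ that can remain after deleting $a-1$ coordinates. Hence restrictions $x^{(1)},x^{(2)},\dots$ of $x$ to disjoint sets satisfy
$$\sum_rV_a(x^{(r)})\le V_a(x),\qquad\sum_rN(x^{(r)})\le N(x).\tag{1}$$

The main lemma says that unflagged buckets have little overflow. No single test could show this, since a badly overloaded group may lie in the kernel of its own test. Each test is reliable because the test above it has already limited the load.

**Lemma 4.** *Run $\mathrm{Dec}_\ell$ on $T_\ell x+e$, where $\ell\ge1$ and $\kappa=\beta^\ell$. For every table $t$,*
$$\sum_{b\ \mathrm{unflagged}}V_{\kappa/\beta}(x^{t,b})\le450q\left(V_\kappa(x)+\varepsilon N(x)+\frac{\|e\|_1}{D}\right).$$

*Proof.* Let $\tau$ be the lowest rating of a flagged bucket in this table.

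*First, $\tau$ is not much larger than $\lambda$.* In the binary tree of groups, take the maximal groups of score at least $\tau$. They are disjoint and cover all flagged buckets, so their capacities sum to at least $16\kappa$. From each such group, of capacity $a$, choose $Da/8$ test rows with absolute reading at least $\tau$. This selects at least $2D\kappa$ rows, and each coordinate meets at most $D$ of them.

Discard the rows that meet the $\kappa-1$ largest coordinates of $x$. The remaining set $Y$ has at least $D\kappa$ rows. Clipping the other coordinates at $\lambda$ writes them as $f+g$, with
$$\|f\|_\infty\le\lambda,\qquad\|f\|_1\le N(x),\qquad\|g\|_1=V_\kappa(x).$$
Apply Lemma 2(ii) to $f$ in each group and sum. This gives
$$\tau|Y|\le\lambda|Y|+2\varepsilon DN(x)+DV_\kappa(x)+\|e\|_1,$$
and therefore
$$\kappa(\tau-\lambda)_+\le V_\kappa(x)+2\varepsilon N(x)+\|e\|_1/D.\tag{2}$$

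*Second, a low score allows the capacity to be halved.* Consider a group of capacity $a$ and score at most $\tau$. Let $w$ be the restriction of $x$ to it, and $e'$ the noise on its test. We show that
$$V_a(w)\le(1+8\varepsilon)V_{2a}(w)+2a(\tau-\lambda)_++20\varepsilon N(w)+4\|e'\|_1/D.\tag{3}$$

Put $\mu=w_a^*$. Since $V_a(w)-V_{2a}(w)\le a(\mu-\lambda)_+$, we may assume $\mu>\lambda$. Then $a\lambda\le N(w)$. Let $H$ index the $a$ largest coordinates of $w$, and let $z$ be $w$ with these set to zero. Then
$$\|z\|_\infty\le\mu,\qquad\|z\|_1\le a\mu+N(w)+V_{2a}(w).$$

By Lemma 2(i), at least $3Da/4$ test rows meet $H$ exactly once. At least $Da/2$ of these have absolute reading at most $\tau$. On each of them, $z$ and the noise together contribute at least $\mu-\tau$ in absolute value. Lemma 2(iii) gives
$$\frac{Da}{2}(\mu-\tau)\le\varepsilon D\bigl(3a\mu+2N(w)+2V_{2a}(w)\bigr)+\|e'\|_1.$$
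Substituting $a\mu\le a(\mu-\lambda)+N(w)$ on the right yields
$$(1-6\varepsilon)a(\mu-\lambda)\le a(\tau-\lambda)_++10\varepsilon N(w)+4\varepsilon V_{2a}(w)+2\|e'\|_1/D.$$
Since $1-6\varepsilon\ge1/2$, this proves (3).

*Third, descend the tree.* Let $\Sigma_j$ be the sum of $V_{a_j}$ over the groups at depth $j$ that contain an unflagged bucket. Put $\Sigma_0=V_{32\kappa}(x)\le V_\kappa(x)$. Each such group has score at most $\tau$, and its parent also contains an unflagged bucket. Since $2a_j=a_{j-1}$, inequalities (1) and (3) give
$$\Sigma_j\le(1+8\varepsilon)\Sigma_{j-1}+64\kappa(\tau-\lambda)_++20\varepsilon N(x)+4\|e\|_1/D.$$
Write $P=V_\kappa(x)+\varepsilon N(x)+\|e\|_1/D$. By (2), the last three terms total at most $148P$. As $(1+8\varepsilon)^q\le3$, we obtain $\Sigma_q\le3(1+148q)P\le450qP$. ∎

**Lemma 5.** *If step 4 begins with $v=Qx_J+\xi$, then*
$$\sum_{i\in J}|\alpha_i-x_i|\le4\|\xi_{\Gamma(J)}\|_1/D.$$

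*Proof.* When $i$ is processed, each entry of $v$ on $U_i$ equals $x_i$, plus an entry of $\xi$, plus errors from earlier coordinates. At least $|U_i|/2\ge5D/12$ of these entries are as far from $x_i$ as the median is.

The sets $U_i$ are disjoint. An earlier coordinate $j$ can affect later sets only through its rows outside $U_j$, and there are at most $2\varepsilon D\le D/6$ of those. Summing over $i$ gives
$$\frac{5D}{12}\sum_i|\alpha_i-x_i|\le\|\xi_{\Gamma(J)}\|_1+\frac D6\sum_i|\alpha_i-x_i|.\qquad∎$$

**Proposition 6.** *Put $G=2300\,dq$ and*
$$\Phi_\ell(x,e)=V_{\beta^\ell}(x)+\varepsilon\bigl(N(x)+\beta^\ell\lambda\bigr)+\|e\|_1/D.$$
*For all $x$, $e$ and $\lambda\ge0$, the output $\hat x$ of $\mathrm{Dec}_\ell$ on $T_\ell x+e$ satisfies $x-\hat x=f+g$, where*
$$|f_i|\le\min(|x_i|,\lambda)\ \text{ for all }i,\qquad\|g\|_1\le G^\ell\,\Phi_\ell(x,e).$$

*Proof.* For $\ell=0$, clip $x$ at $\lambda$. The remainder has norm $V_1(x)$.

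Let $\ell\ge1$ and write $\Phi=\Phi_\ell(x,e)$. Apply the induction hypothesis to each unflagged bucket, with the noise $e^{t,b}$ on its rows. For each $i\notin J$, take coordinate $i$ of the decomposition belonging to its owner. This writes $(x-\hat x)_{J^c}=f+g'$, where $f$ obeys the required bound and both vectors vanish on $J$. By Lemma 4, inequality (1) and $B\beta^{\ell-1}=32\beta^\ell$,
$$\|g'\|_1\le G^{\ell-1}\sum_{(t,b)\ \mathrm{unflagged}}\Phi_{\ell-1}(x^{t,b},e^{t,b})\le G^{\ell-1}d(450q+32)\Phi.$$
Since $q\ge6$, this is at most $456\,dq\,G^{\ell-1}\Phi$.

Step 4 begins with $v=Qx_J+Qf+Qg'+e'$, where $e'$ is the noise on the estimation block. Apply Lemma 5, and bound the contribution of $f$ by Lemma 2(iii). As $|J|<2B\le64\beta^\ell$,
$$\|(x-\hat x)_J\|_1\le8\varepsilon B\lambda+8\varepsilon N(x)+4\|g'\|_1+4\|e\|_1/D\le256\Phi+4\|g'\|_1.$$
Set $g=g'+(x-\hat x)_J$. Then $\|g\|_1\le(2280\,dq+256)G^{\ell-1}\Phi\le G^\ell\Phi$. ∎

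**Proof of Theorem 1.** In case (a), put $\delta=1$. If $k/\delta>n$, use the identity matrix. Otherwise let $\beta$ be the least power of two with $\kappa:=\beta^L\ge9k/\delta$, and take $T=T_L$. Then
$$\beta\le2(9k/\delta)^{1/L},\qquad q=O(\nu),\qquad G=\nu^{O(1)}.$$
Let $\varepsilon$ be the largest power of two that is at most $1/(8q)$ in case (a), and at most $\delta/(12G^L)$ in case (b). Note that $G$ does not depend on $\varepsilon$.

*Size.* The capacities at each depth of each table of $T_\ell$ sum to $32\beta^\ell$. So the row counts satisfy
$$m_\ell\le O(dqD\beta^\ell/\varepsilon^2)+32d\beta\,m_{\ell-1}.$$
Hence $m=O\bigl(\kappa(32d)^Lq\nu/\varepsilon^3\bigr)$, which is within the stated bounds. If $m>n$, use the identity matrix instead.

Every column of $T_\ell$ has $(dq+1)D+d\|T_{\ell-1}\|_1$ ones. By induction, $\|T\|_1\le DG^L$.

*Memory and time.* The decoder stores the descriptions of the tables and of $Q$, and one quantile summary. Each of its $L$ levels stores ratings, flags, $J$, $v$ and a counter for each row of $Q$. The total is $O(L\beta\nu^2/\varepsilon^2)$ words, as required.

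Processing a reading takes $S^{O(1)}$ steps. Each call with $\ell\ge1$ has rows of its own, so there are at most $m$ such calls. Each spends $S^{O(1)}$ steps listing $J$, performing step 4 and passing its fewer than $2B$ new pairs up the recursion.

Since $d^L\le m\le n$, we have $G^L\le n^{O(1)}$. For integer data of size $n^{O(1)}$, Proposition 6 with $\lambda=0$ therefore bounds every reported value by $n^{O(1)}$. The same bound follows for every stored number.

*Error.* Write $\sigma=\sigma_k(\theta)$ and choose $\lambda=\sigma/(\kappa-k)$. Then $\theta_\kappa^*\le\lambda$, so $V_\kappa(\theta)=0$. Also
$$k\lambda\le\delta\sigma/8,\qquad N(\theta)\le\sigma+k\lambda,\qquad\kappa\lambda=\sigma+k\lambda.$$
Proposition 6 gives $\theta-\hat\theta=f+g$ with
$$\|f\|_1\le(1+\delta/8)\sigma,\qquad\|g\|_1\le3\varepsilon G^L\sigma+G^{2L}\|e\|_1/\|T\|_1.$$
This proves (a). It also proves (b), where $3\varepsilon G^L\le\delta/4$.

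*Keeping $k$ terms.* Suppose $e=0$, and repeat the matrix $O(\log n)$ times. Every copy produces the same pairs. Order them by absolute value, breaking ties by index. The first copy counts them, and if there are at most $k$, the next copy writes them all.

Otherwise maintain an interval containing the $k$th largest pair. One copy finds an approximate median of the pairs in the interval, and the next counts the pairs above it. This removes a constant fraction of the pairs in the interval. Once the $k$th pair is known, a last copy writes the top $k$.

Let $I$ and $H$ index the $k$ largest coordinates of $\hat\theta$ and $\theta$, and put $z=\theta-\hat\theta$. Since $|z_i|\le\lambda+|g_i|$,
$$\begin{aligned}\|\theta-\hat\theta_I\|_1&=\|z_I\|_1+\sigma+\|\theta_{H\setminus I}\|_1-\|\theta_{I\setminus H}\|_1\\&\le\sigma+\|z_I\|_1+\|z_{H\triangle I}\|_1\le\sigma+3k\lambda+2\|g\|_1\le(1+\delta)\sigma.\qquad∎\end{aligned}$$

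**The $p$-compressible case.** Apply part (b) with $\delta=1$ and sparsity $K=\lceil k^{(2-p)/(2-2p)}\rceil$, or use the identity matrix if $K>n$. Since $\sigma_K(\theta)=O_p(K^{1-1/p})$, Parseval's identity gives
$$\|A-\Psi^{\mathsf T}\hat\theta\|_2^2\le\|\theta-\hat\theta\|_1^2=O_p(k^{1-2/p})$$
for every $p$-compressible signal. This uses $K(\log n)^{O(L)}$ measurements and $K^{1/L}(\log n)^{O(L)}$ words. For fixed $L$, the exponent of $k$ in the number of measurements is less than half of that in [1].

### Resilience to measurement errors

Both lower bounds use the following lemma. Fix a set $X$ of $k$ coordinates. Let $\mathcal C$ be the cube of vectors equal to $\pm1$ on $X$ and zero elsewhere. Suppose a decoder with $S$ bits recovers every $\theta\in\mathcal C$ from $T\theta$.

Cut the rows into $\lceil m/M\rceil$ consecutive blocks of at most $M$ rows. For a block $W$, let $T_W$ be its submatrix, and let $O_W(\theta)\subseteq X$ be the indices written during it. Initial and final output is assigned to the first and last block respectively. For each $\theta$, these sets partition $X$.

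**Lemma 7.** *Choose any subsets $Z_W(\theta)\subseteq O_W(\theta)$ of size at least $|O_W(\theta)|/r$. Suppose $Sm/M<k/r$. Then there are a block $W$ and distinct $\theta,\theta'\in\mathcal C$ such that:*

*(i) $\theta$ and $\theta'$ differ only within $Z_W(\theta)\cup Z_W(\theta')$;*

*(ii) given $T\theta$ with block $W$ replaced by $T_W\theta'$, the decoder writes the value $\theta_i'$ on at least half of the coordinates where they differ.*

*Proof.* For a block $W$, associate with $\theta$ the subcube that agrees with it outside $Z_W(\theta)$. Suppose that, in every block, distinct vectors with the same entering state have disjoint subcubes. Then the average of $2^{|Z_W(\theta)|}$ over $\mathcal C$ is at most $2^S$. By Jensen's inequality, the average of $|Z_W(\theta)|$ is at most $S$. For the first block it is zero, since there is only one entering state. Summing over blocks gives $k/r\le Sm/M$, a contradiction.

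So two distinct vectors enter some block in the same state and have intersecting subcubes. This gives (i). Name them so that at least half of their differences lie in $Z_W(\theta')$. On the altered readings, the decoder behaves during $W$ exactly as it does on $T\theta'$. This gives (ii). ∎

**Proof of Theorem 2.** Take $M=\lfloor\rho m\rfloor\ge\rho m/2$ and $r=1$. If $S<\rho k/2$, Lemma 7 produces a wrong output after at most $\rho m$ alterations.

For the converse, let $m_0\le n$ be the number of rows in Theorem 1(a). Cut them into blocks of $c=\lceil6\rho m_0\rceil\le m_0$ rows, padding the last with zero rows. Choose a prime of size $n^{O(1)}$ that exceeds both $3c$ and twice every possible absolute reading. Multiply each block by an integer lift of the generator matrix of a Reed–Solomon code of dimension $c$ and length $3c$ modulo this prime.

There are now at most $6m_0$ rows, so at most $c$ readings are altered. The decoder replaces any reading that is not an integer in the possible range by zero. It corrects each block in $O(c)$ words by the Berlekamp–Massey algorithm, and passes the original readings to the decoder of Theorem 1(a). ∎

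Theorem 3 uses the following result of Marcus, Spielman and Srivastava [15, Corollary 1.5]. If $\sum_iw_iw_i^{\mathsf T}=I$ and $\|w_i\|_2^2\le\gamma$ for all $i$, then for every positive integer $r$ the indices can be partitioned into $r$ parts, each satisfying
$$\Bigl\|\sum_{i\in\text{part}}w_iw_i^{\mathsf T}\Bigr\|\le\bigl(r^{-1/2}+\gamma^{1/2}\bigr)^2.$$
The same holds when $\sum_iw_iw_i^{\mathsf T}\preceq I$: add short vectors to complete the sum, and discard them afterwards.

**Proof of Theorem 3.** Put $r=\lfloor16C^2\rfloor+1\le17C^2$ and $M=\lfloor k/r\rfloor\ge k/(2r)$. Suppose the bound fails. Then $mS<k^2/(2r^2)$, and so $Sm/M<k/r$.

Any $k$ columns of $T_W$ form a matrix of rank at most $M$ and operator norm at most one. Their squared lengths therefore sum to at most $M\le k/r$. Hence fewer than $k$ columns of $T_W$ have squared length above $1/r$. Over all blocks, fewer than $k(1+k/r)$ columns are exceptional in this sense. As $n\ge k^2$ and $k\ge r\ge17$, we can choose $X$ to avoid them.

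For each $W$, the cited result partitions $X$ into $r$ parts, on each of which $T_W$ has operator norm at most $2/\sqrt r$. Let $Z_W(\theta)$ be the largest intersection of $O_W(\theta)$ with a part.

Take $W,\theta,\theta'$ from Lemma 7 and put $u=\theta'-\theta$. By (i), $u$ is supported on at most two parts. The altered readings therefore equal $T\theta+e$ with
$$\|e\|_2=\|T_Wu\|_2\le\frac{2\sqrt2}{\sqrt r}\,\|u\|_2.$$
By (ii), the decoding error is at least $\|u\|_2/\sqrt2$. The assumed guarantee forces $r\le16C^2$, a contradiction. ∎

**Limits of these results.** The matrices are shown to exist but are not explicit. The lower bounds concern noisy readings and output that cannot be revised. I have not determined whether noiseless recovery is possible with $k(\log n)^{O(1)}$ measurements and $(\log n)^{O(1)}$ memory at the same time.

## WHAT IS CLAIMED

For deterministic single-pass decoders that write each coefficient once, in any order:

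1. One matrix with $k(\log n)^{O(L)}$ rows permits exact recovery of all $k$-support signals with $k^{1/L}(\log n)^{O(1)}$ words of memory.
2. The same construction gives a $(1+\delta)$-approximation in $\ell_1$ for all signals and tolerates $\ell_1$ measurement noise, at the costs in Theorem 1(b).
3. Adversarial corruption of a fraction $\rho\ge1/m$ requires $\rho k/2$ bits of memory. For $\rho\le1/6$ and polynomially bounded integer signals, this is attained up to the overheads in Theorem 2.
4. Constant $\ell_2$ noise amplification requires $mS=\Omega(k^2)$ when $n\ge k^2$ and the matrix does not lengthen $k$-sparse vectors.

## REFERENCES CITED

[1] G. Cormode and S. Muthukrishnan. System and method for decoding a signal using compressed sensor measurements. US Patent 7,584,396, 2009. See also Combinatorial algorithms for compressed sensing, SIROCCO 2006.

[2] E. Candès, J. Romberg and T. Tao. Stable signal recovery from incomplete and inaccurate measurements. *Comm. Pure Appl. Math.* 59, 2006.

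[3] R. Berinde, A. Gilbert, P. Indyk, H. Karloff and M. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. arXiv:0804.4666.

[4] P. Indyk and M. Ružić. Near-optimal sparse recovery in the $L_1$ norm. FOCS 2008.

[5] A. Gilbert, Y. Li, E. Porat and M. Strauss. For-all sparse recovery in near-optimal time. arXiv:1402.1726.

[6] Y. Li and V. Nakos. Deterministic heavy hitters with sublinear query time. arXiv:1712.01971.

[7] J. Steinhardt and J. Duchi. Minimax rates for memory-bounded sparse linear regression. COLT 2015.

[8] A. Gronemeier. A note on the decoding complexity of error-correcting codes. *Inform. Process. Lett.* 100, 2006.

[9] J. Cook and D. Moshkovitz. Time and space efficient deterministic decoders. ECCC TR24-110.

[10] M. Gupta, V. Guruswami and M. Singhal. Tight bounds for stream decodable error-correcting codes. CCC 2025; arXiv:2407.06446.

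[11] P. Indyk. Explicit constructions for compressed sensing of sparse signals. SODA 2008.

[12] M. Cheraghchi and V. Nakos. Combinatorial group testing and sparse recovery schemes with near-optimal decoding time. arXiv:2006.08420.

[13] E. Price. Efficient sketches for the set query problem. SODA 2011.

[14] M. Greenwald and S. Khanna. Space-efficient online computation of quantile summaries. SIGMOD 2001.

[15] A. Marcus, D. Spielman and N. Srivastava. Interlacing families II: mixed characteristic polynomials and the Kadison–Singer problem. *Ann. of Math.* 182, 2015.
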